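# WHEN ROUNDED LEARNING CAN SAFELY FORGET: BIT-EXACT RELEASE AND ITS MINIMAL STATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A direction that has left the predictor is still rounded at every update, and the learner reads its rounding errors. The known release theorem replaces inactive adapter directions by one energy, but only in exact arithmetic. We remove that hypothesis. With $p$-bit significands and correctly rounded reductions, $2^{p-1}$ energies preserve every learning event bit for bit, through adaptive release, rejection, rollback and restoration. No stability or decision-margin assumption is needed. This state is minimal among all encodings: two hidden vectors are indistinguishable exactly when these energies agree. For high precision, we let each reduction err by a fraction $\tau$ of its hidden scale. One energy and $O((Tu/\tau)^2)$ sampled coordinates then suffice for $T$ adaptive operations, where $u=2^{-p}$, with any fixed success probability. In an explicit high-precision range, a lower bound matches this size up to the word length.

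## 1 INTRODUCTION

The learner that a checkpoint must resume is a program running in finite precision. We ask *how much of an inactive direction must be kept for that program to continue unchanged*.

Anonymous (2027, Theorem 1) answers this over the reals. Once some gates are certified to stay zero, the squared norm of their directions preserves all later learning events. For machine arithmetic, their Appendix E obtains equal branches if every decision margin exceeds an error propagated through the Lipschitz constants of all earlier steps. It does not obtain equal iterates.

Two obstacles separate these statements. Rounding makes equally energetic vectors decay at different rates. Also, once a retained bit changes, nonconvex training may amplify the difference. We reproduce the hidden reads themselves, so that no retained error has to be propagated.

**Release without changing a bit.** One energy per symmetry orbit of the number format preserves the machine learner (Theorem 1). The reals have one orbit, which recovers the earlier theorem. Bfloat16 has 128.

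**Identify the minimal state.** In binary floating point, these energies are exactly what the learner's events distinguish. Three sweeps already force a bound of the same form (Theorem 2). No continuity of the encoding is assumed.

**Remove the exponential cost of precision.** A small error allowance in the reductions replaces $2^{p-1}$ by $O((Tu/\tau)^2)$ (Theorem 3). The quadratic dependence is necessary (Theorem 4).

## 2 THE MACHINE LEARNER AND THE OBSTRUCTION TO ONE ENERGY

The *binary format* has $p\ge3$ significand bits and unbounded exponent. Its rounding $\mathrm{fl}$ is to nearest, with ties to even. Put $u=2^{-p}$ and $N=2^{p-1}$. The nonzero numbers are $\pm2^ek$, with integer significand $N\le k<2N$.

**Minimal example.** For a positive float $y$,

$$\mathrm{fl}(y-uy)\ \text{ is the float immediately below } y. \tag{1}$$

Indeed, $N-uN=N-\frac12$ is a float, and $\frac12<uk<1$ for $N<k<2N$. Apply this decay step $k\le1/(8u)$ times to $(5,0)$ and to $(3,4)$. Both start with energy 25. They end with energies

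$$(5-8uk)^2\qquad\text{and}\qquad(3-4uk)^2+(4-4uk)^2,$$

which differ by at least $20uk$. No update rule for a single energy can follow both.

**Gated adaptation.** We use the learner of Anonymous (2027). Its predictor is $W_0+sB\,\mathrm{Diag}(\gamma)A$. Atom $j$ consists of column $j$ of $B$ and row $j$ of $A$, with gate $\gamma_j\in[0,1]$. The vector $d$ of factor displacements from fixed anchors is confined to a Euclidean ball. The objective adds cross-entropy, the ridge $\mu\|d\|^2/2$, and a separable gate penalty with value zero and positive slope at zero. Write $f$ for the objective without its linear sparsity term.

A *sweep* runs factor trials and then gate trials. A factor trial takes a gradient step of size $1/M$ and multiplies the result by a projection factor $\kappa\in(0,1]$. With $\Delta=d^+-d$, it accepts if

$$f^+-f-\langle\nabla_d f,\Delta\rangle-\tfrac12(1-\nu)M\|\Delta\|^2\le\epsilon\max(1,|f|), \tag{2}$$

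and otherwise doubles $M$. Here $\nu\in(0,1)$ and $\epsilon\ge0$ are fixed. Gate trials are proximal steps with a similar test, and a nonnegative gate derivative keeps a zero gate at zero. Exhausting a trial cap rolls the sweep back.

The *context* fixes the data, the parameters, and the reset and stopping rules. The *events* are retained candidates, computed objectives, predictors, acceptances, rejections, commits, rollbacks and halting. An atom has *permission* if its gate stays zero for the rest of the full run. Coordinates of released atoms are *hidden*. They form a vector $y$ of length $m$ and energy $V=\|y\|^2$.

**One rounded execution.** A hidden coordinate has zero task gradient, so the machine computes

$$g=\mathrm{fl}(\mu y),\quad z=\mathrm{fl}\big(y-\mathrm{fl}(g/M)\big),\quad y^+=\mathrm{fl}(\kappa z),\quad \Delta=\mathrm{fl}(y^+-y). \tag{3}$$

The update is the one analysed in Appendix E of Anonymous (2027). The machine is deterministic and stores displacements. Sums and inner products that run across atoms are *correctly rounded*: they are accumulated exactly and rounded once (Collange et al., 2015; Neal, 2015).

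**Reference class.** We keep the structural hypotheses of the earlier theorem. Release occurs between completed sweeps, with permission valid for the run being reproduced. Permission checks terminate. Restoration is lossless and resumes at the point of interruption. Controls read hidden coordinates only through Table 1; in particular, they do not read the gate derivatives of released atoms.

## 3 PRESERVE WHAT THE ARITHMETIC CAN DISTINGUISH

Zero gates contribute exact zeros to the logits and to the gate-step terms. Hidden coordinates therefore enter the remaining computation only through five sums $R_r=\sum_i\phi_r(y_i)$. Each is added to its retained counterpart before rounding, after multiplication by $\mu$ when $r=3$.

Table 1: Hidden reads, with $t=1-\mu/M$ and $\psi=\kappa t$. In exact arithmetic $R_r=c_rV$. The scales $\omega_r$ are used in Section 4.

| $r$ | Use | $\phi_r(y)$ | $c_r$ | $\omega_r$ |
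|---|---|---|---|---|
| 0 | Current objective, tolerance | $y^2$ | $1$ | $1$ |
| 1 | Projection | $z^2$ | $t^2$ | $t^2$ |
| 2 | Candidate objective, gate tests | $(y^+)^2$ | $\psi^2$ | $\psi^2$ |
| 3 | Gradient pairing | $g\Delta/\mu$ | $\psi-1$ | $1$ |
| 4 | Squared step | $\Delta^2$ | $(\psi-1)^2$ | $1-\psi+u$ |

The learner performs three kinds of *operation* on $y$. A *read* requests $R_r$ for given $(M,\kappa)$. A *commit* replaces $y$ by $y^+$. A *release* appends coordinates. We defer each commit to the end of its sweep, since a provisional candidate is described by $(M,\kappa)$. Rejection and rollback then leave $y$ untouched.

**One energy per orbit.** Consider any format $\mathbb F\subseteq\mathbb R$ with a rounding $\mathrm{fl}:\mathbb R\to\mathbb F$ that fixes zero. Let $G$ be a multiplicative group of nonzero reals with $\mathrm{fl}(\lambda x)=\lambda\,\mathrm{fl}(x)$ and $\lambda\mathbb F=\mathbb F$ for all $\lambda\in G$. Choose a representative $x_o$ of each $G$-orbit $o$ of $\mathbb F\setminus\{0\}$. The *energy table* is

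$$w_o=\sum_{i:\,y_i\in o}(y_i/x_o)^2. \tag{4}$$

**Theorem 1 (Adaptive release preserves the machine learner).** *For the reference class in any such format, replacing the hidden coordinates by their energy table preserves the whole event sequence exactly. This holds for every horizon covered by permission, every adaptive release schedule and any finite number of restorations. In the binary format the table has at most $\min(m,2^{p-1})$ nonzero entries, and all retained values agree bit for bit.*

*Proof.* Each map in (3) commutes with multiplication by $\lambda\in G$. Hence $\phi_r(\lambda x)=\lambda^2\phi_r(x)$, and

$$R_r=\sum_ow_o\,\phi_r(x_o).$$

For a commit, apply (3) to each representative. If $x_o^+=\lambda x_{o'}$, every coordinate in $o$ moves to $o'$, and together they contribute $\lambda^2w_o$ to the new entry at $o'$. If $x_o^+=0$, they become zero, stay zero and contribute to no later read. A release adds the table of the new coordinates. Thus all three operations are computed exactly from the table.

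Now induct over the execution. The invariant is that both learners have identical retained values, controls and retained snapshots, and that the table is (4) for the full learner's $y$. They then request the same read. The exact totals agree, so the rounded totals agree, and so does every value and branch computed from them. Permission supplies the omitted gate outputs. Commits and releases preserve (4). Rejection and rollback change only the identical parts of the state, and restoration changes nothing. Checks terminate, so the next event is always reached.

In the binary format take $G=\{\pm2^e:e\in\mathbb Z\}$. Its orbits correspond to the $N$ significands. □

Taking $\mathbb F=\mathbb R$ and $G=\mathbb R\setminus\{0\}$ gives Theorem 1 of Anonymous (2027). A logarithmic format $\{0\}\cup\{\pm\beta^e:e\in\mathbb Z\}$ with scale-invariant rounding also has one orbit, at any precision. Underflow is covered by $G=\{\pm1\}$, with one counter per magnitude. Several ridge coefficients need one table each.

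**The table has finite size.** Suppose the nonzero hidden coordinates use $E$ consecutive exponents. Each entry is then a common power of four times an integer at most $m4^{E-1}$. The table takes at most $N(2E+\lceil\log_2m\rceil)$ bits and one exponent. For bfloat16 ($p=8$) with $E=32$ and $m=2^{20}$, this is 1,344 bytes in place of 2 MiB.

### 3.1 Summary size follows the number format

Call two hidden vectors of equal length *equivalent* if they produce the same events from every context and retained state in which both have permission. A *summary* is any function of the hidden vector that determines the events, given the context and retained state. Everything stored that depends on the hidden vector counts toward the summary.

**Theorem 2 (Exact state of the binary learner).** *In the binary format, for $m\ge3$:*

*(a) Two hidden vectors are equivalent if and only if their energy tables agree.*

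*(b) The vectors with all entries in $[N,2N)$ form exactly $\binom{m+N-1}{m}$ equivalence classes.*

*(c) If $p\ge6$, a summary that is valid for just three sweeps takes at least $\binom{m+N/16-1}{m}$ values on these vectors. In particular, it needs at least $m(p-5-\log_2m)$ bits.*

For (a), a constant step size moves every coordinate to its predecessor. The energy then has a kink whenever a coordinate passes a power of two, and the kinks determine the table. For (c), one step moves a chosen threshold to a power of two, and two more count the coordinates below it. Appendix A gives the complete proof.

For fixed $p$ and growing $m$, part (b) gives $(N-1)\log_2m+O_p(1)$ bits. In the opposite regime, (c) rules out much compression. A Letter atom in Anonymous (2027) has 179 FP64 coordinates, and bit-exact release of such an atom needs over 40 bits per coordinate in the worst case.

The assumption on reductions cannot simply be dropped. Reproducing a left-to-right sum in a wide accumulator can require $m-O(\log m)$ bits, even when all significands are equal (Proposition A.2).

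## 4 FROM A ROUNDING BUDGET TO A SMALL SUMMARY

Parallel libraries often specify a reduction only up to an error bound. The reference then has a set of legal executions, and release should produce one of them.

A *$\tau$-run* is an execution of the full binary machine in which coordinates still obey (3) exactly, but each $R_r$ may be off by at most $\tau\omega_rV$ before the total is rounded. In this section $M\ge2\mu$ and $u\le1/100$. Lemma B.1 shows that for $y\ne0$,

$$\phi_r(y)=y^2\big(c_r+\omega_re_r(y)\big),\qquad|e_r(y)|\le b:=50u. \tag{5}$$

So $\tau=O(u)$ allows an error of the order of one step's rounding. For the three norm reads it is a relative error of about $\tau$ in the hidden part. By the minimal example, one energy needs $\tau=\Omega(Tu)$ over $T\le 1/(8u)$ steps.

### 4.1 Sample the rounding error, then transport the energy

We keep an estimate $\widehat V$ and $n$ hidden coordinates $Y_1,\dots,Y_n$. The sample estimates only the small term $e_r$ in (5). Since answers influence later operations, we add noise to limit what they reveal about the sample.

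A *probe* of $e_r$ draws a Gaussian with mean $n^{-1}\sum_le_r(Y_l)$ and variance $\sigma^2$. It rounds the draw to a multiple of $u^2$ and clips it to $[-\frac12,\frac12]$. Write $e_r^*$ for the result, and $\mathrm{fl}_2$ for rounding to $2p$ bits.

**Algorithm 1** Sampled continuation

- Start with $\widehat V=0$. Answer all reads by zero until a nonzero block is released.
- **Release** a block of energy $v>0$. Independently for each $l$, with probability $v/(\widehat V+v)$, replace $Y_l$ by a block coordinate drawn in proportion to its square. Set $\widehat V\leftarrow\mathrm{fl}_2(\widehat V+v)$.
- **Read** $R_r$. Make a probe and return $\widehat V(c_r+\omega_re_r^*)$.
- **Commit.** Make a fresh probe and set $\widehat V\leftarrow\mathrm{fl}_2\big(\widehat V\psi^2(1+e_2^*)\big)$. Then update every $Y_l$ by (3).

The commit probe is drawn after the decision to commit. Otherwise acceptance could select noise of one sign.

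**Theorem 3 (Release within a reduction allowance).** *There are absolute constants $c,C>0$ with the following property. Let $0<\tau\le\frac14$, $0<\delta<1$ and $(Tu)^2\le c\tau$. Run Algorithm 1 with $\sigma$ as in (6) and*

$$n=\big\lceil C(Tu/\tau)^2\log(3/\delta)\big\rceil.$$

*For any adaptive sequence of at most $T$ operations, with probability at least $1-\delta$, every answer is within $\tau\omega_rV$ of $R_r$ and $|\widehat V-V|\le\tau V/4$ throughout. If permission covers all $\tau$-runs, the compact learner's events are then, bit for bit, those of a $\tau$-run.*

The proof first replaces each sample mean by its expectation. In that idealized process the sample influences nothing, and the noise accumulates only to order $\sigma\sqrt T$. Restoring the sample means shifts each Gaussian by about $u/\sqrt n$. This changes the law of the whole run by a controlled amount once $n$ exceeds a constant times $Tu^2/\sigma^2$. Appendix B gives the complete proof.

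At $\tau=u$ and fixed $\delta$, the summary has $O(T^2)$ words, independently of $m$ and $p$. No hidden coordinate grows in magnitude, so a permission certificate that uses only upper bounds on these magnitudes covers all $\tau$-runs.

**A local test for bit identity.** On the event of Theorem 3, each true read lies within $2\tau\omega_r\widehat V$ of its answer. Suppose that at every reduction, all values in this interval give the same rounded total. The induction of Theorem 1 then shows that the compact run equals the correctly rounded run. The compact learner can check this condition itself, and it involves no Lipschitz constants. Theorem 3 permits $\tau<u$ for this purpose.

### 4.2 The quadratic cost is necessary

**Theorem 4 (Memory required by rounding drift).** *There are absolute constants $c',C'>0$ with the following property. Let $u\le\tau\le\frac14$. Suppose a randomized scheme encodes $m$ hidden coordinates in $J$ bits without knowing the context. Suppose that, for every hidden vector and context, it outputs the events of an $H$-sweep $\tau$-run with probability at least $2/3$. Then*

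$$J\ge c'\min\{m,\ (Hu/\tau)^2,\ (Hu)^{-1/2}\}-C'.$$

*This holds even for contexts with a constant step size, an inactive ball and no rejections.*

Under slow decay, a coordinate repeats almost the same rounding error for many steps. This error is a sawtooth function of its significand, with a frequency set by the step size. Different step sizes therefore reveal different Fourier components of the hidden state. Appendix C gives the complete proof.

The hard runs use $T=\Theta(H)$ operations. Theorems 3 and 4 thus match, up to constants and the word length, when $Tu$ is small, $\max\{u,(Tu)^{5/4}\}\le\tau\le Tu$ and $m\ge(Tu/\tau)^2$.

## 5 RELATED WORK AND IMPLICATIONS

**The computation being preserved.** The learner, the separation of permission from read closure, and the event induction are due to Anonymous (2027). Their dimension bounds concern continuous encodings for classes of real-valued queries. Ours concern arbitrary encodings and the learner's own events. Equivalence under all continuations goes back to Nerode (1958), and Wang (2026) formulates it for learning states. Theorem 2 computes this equivalence for a rounded learner.

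Zhang et al. (2026) compress Adam moments with an FP32 tolerance guarantee for the first restored update. Wang et al. (2025) use moment matching to preserve training dynamics asymptotically. Lazy regularization (Bottou, 2012) stores a common multiplier, which changes the sequence of roundings in (3).

**Borrowed tools.** Fact (1) is folklore; Rump et al. (2009) study related formulas. The release step is weighted reservoir sampling (Chao, 1982). Protecting a sample by noisy answers comes from adaptive data analysis (Dwork et al., 2015; Feldman and Steinke, 2018), and Hassidim et al. (2020) apply the idea to streaming. The last step of Appendix C is the standard information argument for random access codes (Ambainis et al., 2002).

**Scope.** Permission remains a hypothesis, as in the earlier theorem, whose Appendix E gives a sufficient machine test. Our lower bounds are worst-case and concern summaries formed without knowledge of the future context. The constants in Theorem 3 are large, and we report no experiments. Outside the stated range, we do not determine the optimal size for $\tau>0$.

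**Conclusion.** The number format determines what a learner can forget. Exact continuation needs one energy over the reals and one per significand in binary floating point. With a reduction allowance, a sample suffices whose size is quadratic in the ratio of accumulated rounding to that allowance.

## REFERENCES

A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani. Dense quantum coding and quantum finite automata. *Journal of the ACM*, 49(4), 2002.

Anonymous. When learning can safely forget: Transition-faithful certificates for adapter state. Under review at *ICLR*, 2027.

L. Bottou. Stochastic gradient descent tricks. In *Neural Networks: Tricks of the Trade*, pp. 421–436. Springer, 2012.

M. T. Chao. A general purpose unequal probability sampling plan. *Biometrika*, 69(3), 1982.

C. Collange, D. Defour, S. Graillat, and R. Iakymchuk. Numerical reproducibility for the parallel reduction on multi- and many-core architectures. *Parallel Computing*, 49:83–97, 2015.

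C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. In *COLT*, 2018.

A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. In *NeurIPS*, 2020.

R. M. Neal. Fast exact summation using small and large superaccumulators. arXiv:1505.05571, 2015.

A. Nerode. Linear automaton transformations. *Proceedings of the AMS*, 9(4), 1958.

S. M. Rump, P. Zimmermann, S. Boldo, and G. Melquiond. Computing predecessor and successor in rounding to nearest. *BIT Numerical Mathematics*, 49, 2009.

H.-Y. Wang, D. Luo, T. Poggio, I. L. Chuang, and L. Ziyin. A universal compression theory for lottery ticket hypothesis and neural scaling laws. arXiv:2510.00504, 2025.

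Q. Wang. Fiber fingerprints of hidden learning-state dynamics. arXiv:2608.15976, 2026.

A. Zhang, S. Song, W. Yao, L. Zhang, et al. Guarded compression of Adam optimizer state with shared-gradient bounds. arXiv:2611.00589, 2026.

## A EXACT DISTINGUISHABILITY

### A.1 Test contexts

Fix floats $M_1,\dots,M_H\ge2$. A *test context* has two classes, zero features, zero anchors, zero gates and $\mu=1$. The computed loss is a constant $\ell\in[0,1]$. Task gradients vanish and gate derivatives are positive, so every atom has permission. The reset rule proposes $M_h$ in sweep $h$, and only the sweep budget stops the run. The ball is large enough that $\kappa=1$.

Every coordinate follows $y\mapsto\mathrm{fl}(y-\mathrm{fl}(y/M_h))$, which neither increases its magnitude nor changes its sign. If $S$ is the total squared norm, the computed objective is

$$\mathrm{fl}\big(\ell+\mathrm{fl}(S)/2\big)\ge S/4.$$

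Every acceptance residual is $O(M_h(1+S))$. We take $\epsilon$ to be a large constant times $\max_hM_h$, so all trials accept. The lower bound on the objective and the residual bound also hold in $\tau$-runs with $\tau\le\frac14$. Write $V_h$ for the hidden energy after $h$ sweeps.

**Lemma A.1 (Energies are observable).** *If two hidden vectors have $V_h<V_h'$ for some schedule, then some test context with that schedule, and some common retained state, give different objective events within $h$ sweeps.*

*Proof.* Add retained zero-gate atoms whose nonzero coordinates are powers of two. After $h$ sweeps, all these coordinates have been multiplied by the same $\chi>0$. Their energy $U$ can thus be $\chi^2$ times any positive dyadic rational, and such values are dense in $(0,\infty)$.

Choose a very large midpoint $\vartheta$ of adjacent floats, and then $U$ with $U+V_h<\vartheta<U+V_h'$. The two totals round differently. For large $\vartheta$, adding $\ell$ changes neither halved total after rounding, so the objectives differ. □

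### A.2 Proof of Theorem 2

**(a)** Equal tables give equal events by Theorem 1. For the converse, list the positive floats increasingly as $(x_k)_{k\in\mathbb Z}$ with $x_0=N$, and put $a_k=x_k^2$. Then $a_{k+N}=4a_k$. For $0\le k<N$, let $D_k$ be the difference of the two tables at $x_k$. Extend it by $D_{k+N}=D_k/4$.

Use $M_h=2^p$ for all $h$. By (1), the energies after $h$ sweeps differ by

$$\Phi(h)=\sum_{k\bmod N}D_ka_{k-h}.$$

The summand is $N$-periodic in $k$. The formula defines $\Phi$ on all of $\mathbb Z$, with $\Phi(h+N)=\Phi(h)/4$. For equivalent vectors, Lemma A.1 gives $\Phi(1)=\dots=\Phi(N)=0$, so $\Phi$ vanishes identically.

Let $a'_k=a_{k+3}-3a_{k+2}+3a_{k+1}-a_k$. We have $a_k=(N+k)^2$ for $0\le k\le N$, and $a_k=(N+k/2)^2$ for $-N\le k\le0$. Hence

$$a'_{-2}=N+\tfrac34,\qquad a'_{-1}=-(N-\tfrac34),\qquad a'_k=0\quad(0\le k\le N-3).$$

Taking third differences of $\Phi$ gives $(N+\frac34)D_{h-2}=(N-\frac34)D_{h-1}$ for all $h$. So $D_{k+N}=\varrho^ND_k$, where $\varrho=(N+\frac34)/(N-\frac34)>1$. Since also $D_{k+N}=D_k/4$, every $D_k$ is zero.

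**(b)** On these vectors the table is the histogram of $m$ entries over $N$ significands. Apply (a).

**(c)** Use entries from $\{N+16i+8:0\le i<N/16\}$. Fix a threshold $\theta=N+16j$ with $1\le j<N/16$. Put $t_*=N/\theta\in(\frac12,1)$, and choose

$$M_1=\mathrm{fl}\big(1/(1-t_*)\big)\ge2,\qquad M_2=M_3=2^p.$$

The first step sends an entry $y$ to a float $z$ with $|z-t_*y|\le\frac54$. Indeed, rounding $M_1$ contributes at most $yu/2\le\frac12$, the division at most $\frac14$, and the subtraction at most $\frac12$.

If $y\ge\theta+8$, then $N+2<z<2N$, and each of the next two steps subtracts $1$. If $y\le\theta-8$, then $N/2+2<z<N$, and each subtracts $\frac12$. Therefore

$$V_1-2V_2+V_3=2m-\tfrac32\,\#\{i:y_i<\theta\}.$$

Distinct histograms differ in one of these counts, so Lemma A.1 separates them within three sweeps. Their number is $\binom{m+N/16-1}{m}\ge(N/16)^m/m!\ge(2^{p-5}/m)^m$. □

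### A.3 Order-dependent reductions

**Proposition A.2.** *Add $y_1^2,\dots,y_m^2$ from left to right to an arbitrary incoming partial sum, rounding each addition to nearest with $P\ge4$ bits. If $m\le2^{P-2}$ is even, any summary that determines the result takes at least $\binom m{m/2}$ values on vectors sharing one energy table.*

*Proof.* Use vectors with $m/2$ small entries $\frac34$ and $m/2$ large entries $\frac32$. Put $K=2^P$. From a partial sum in $[K/2,K-2]$, a small entry adds 1 and a large entry adds 2. From $K-1$, they lead to $K$ and $K+2$ respectively. From a sum in $[K,2K-2]$, they add 0 and 2.

Take two distinct such vectors. Choose the incoming sum so that their longest common prefix ends at $K-2$. This is possible because $2m\le K/2$. Both vectors have the same number $k\ge1$ of large entries left.

The vector whose next entry is large moves to $K$ and ends at $K+2(k-1)$. The other moves to $K-1$ and ends at $K+2k$, whichever entry follows. □

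## B SAMPLED CONTINUATION UNDER ADAPTIVE OPERATIONS

### B.1 One-step errors

**Lemma B.1.** *If $M\ge2\mu$ and $u\le1/100$, then (5) holds.*

*Proof.* Each rounding has relative error at most $u$. Since $\mu/M\le t$, the subtraction defining $z$ does not amplify the relative error of $\mathrm{fl}(g/M)$. So $z/(ty)$ and $y^+/(\psi y)$ lie within $(1+u)^4-1\le5u$ of 1. This gives $|e_1|,|e_2|\le11u$, and clearly $e_0=0$.

Next, $\Delta=y(\psi-1+\eta)$ with $|\eta|\le7u$. Hence $|e_3|\le9u$, and

$$|\Delta^2/y^2-(\psi-1)^2|\le14u(1-\psi)+49u^2\le50u\,\omega_4.\qquad\square$$

### B.2 Proof of Theorem 3

Let $L=2\ln(3/\delta)$. Choose a power of two $\sigma$ and an integer $n$ with

$$\frac{\tau^2}{2048\,TL}\le\sigma^2\le\frac{\tau^2}{512\,TL},\qquad n\ge\frac{24\,Tb^2}{\sigma^2}. \tag{6}$$

The theorem's $n$ qualifies when $C$ is large. Fix any random seed of the program that chooses the operations. Ignore zero coordinates, and start at the first nonzero release.

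For the analysis, carry along the true vector $y$, updated by the same commits. Put $\pi_i=y_i^2/V$ and $x=\widehat V/V-1$, with $x=0$ initially. For the function $e$ being probed, put $\bar e=\sum_i\pi_ie(y_i)$. By (5), the true read is $V(c_r+\omega_r\bar e)$, and a commit gives $V^+=V\psi^2(1+\bar e)$.

Define a second distribution $\tilde\pi$ on the hidden indices. It changes only at a release, by

$$\tilde\pi^+=\hat\lambda\tilde\pi+(1-\hat\lambda)\pi^{\rm new},\qquad\hat\lambda=\widehat V/(\widehat V+v),$$

where $\pi^{\rm new}$ is proportional to the squares in the new block. Put $\tilde e=\sum_i\tilde\pi_ie(y_i)$, and let $\hat e$ be the sample mean.

Let $\mathbb P$ be the algorithm's law. Let $\mathbb Q$ be the law obtained by centring every Gaussian at $\tilde e$ instead of $\hat e$. Under $\mathbb Q$, the draw at operation $k$ is $\tilde e_k+\sigma Z_k$. The $Z_k$ are independent standard Gaussians, independent of the sampling coins; at a release, $Z_k$ is unused.

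The operations, the answers, $y$, $\widehat V$ and $\tilde\pi$ are the same functions of the draws under both laws. So is the event $\mathcal B$ that one of the theorem's error bounds fails.

**Step 1: the sampling law stays close to $\pi$.** Work under $\mathbb Q$. Let $k_*$ be the first operation at which $|\sigma Z_k|>\tau/8$, or after which $|x|>\tau/4$. Consider operations up to and including $k_*$.

A commit sends $\pi_i$ to $\pi_i(1+e_2(y_i))/(1+\bar e)$. It therefore moves $\pi$ by at most $4b$ in $\ell_1$. At a release, put $\lambda=V/(V+v)$. Then

$$\tilde\pi^+-\pi^+=\lambda(\tilde\pi-\pi)+(\hat\lambda-\lambda)(\tilde\pi-\pi^{\rm new}),\qquad|\hat\lambda-\lambda|\le(1-\lambda)\frac{|x|}{1+x}.$$

So $\|\tilde\pi^+-\pi^+\|_1\le\lambda\|\tilde\pi-\pi\|_1+(1-\lambda)\tau$. The first release gives $\tilde\pi=\pi$. By induction $\|\tilde\pi-\pi\|_1\le\tau+4bT$, and thus

$$|\tilde e-\bar e|\le\beta:=b(\tau+4bT).$$

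For small $c$, the assumption $(Tu)^2\le c\tau$ gives

$$T(2\beta+4u^2)=O(Tu\tau+T^2u^2)\le\tau/8. \tag{7}$$

**Step 2: failure is unlikely under $\mathbb Q$.** When $|\sigma Z_k|\le\tau/8$, no clipping occurs and $|e^*-\bar e-\sigma Z_k|\le\beta+u^2$. A commit multiplies $1+x$ by $(1+e^*)/(1+\bar e)$ and by a rounding factor within $u^2$ of 1. Up to an additive error of at most $2\beta+4u^2$, we therefore have

$$x^+=x+h_k\sigma Z_k\ \ \text{at a commit},\qquad x^+=\lambda x\ \ \text{at a release}. \tag{8}$$

Here $h_k=(1+x)/(1+\bar e)\in(0,2]$ is determined before $Z_k$ is drawn. Reads leave $x$ unchanged.

Let $\xi$ start at zero and follow (8) without the errors, using the same $h_k$ and $\lambda$. Freeze it after operation $k_*$. For $\theta>0$, a commit multiplies the conditional expectation of $\cosh(\theta\xi)$ by at most $e^{2\theta^2\sigma^2}$, and a release cannot increase it. Markov's inequality with $\theta=\tau/(32\sigma^2T)$ gives

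$$\mathbb Q(|\xi_T|>\tau/8)\le2e^{-\tau^2/(512\sigma^2T)}\le2e^{-L}.$$

Also $\mathbb Q(\max_k|\sigma Z_k|>\tau/8)\le2Te^{-4TL}\le2e^{-L}$.

Outside these two events, (7) gives $|x-\xi|\le\tau/8$ through operation $\min(k_*,T)$. If $k_*\le T$, then $|x|\le|\xi_T|+\tau/8\le\tau/4$ after operation $k_*$, a contradiction. So $|x|\le\tau/4$ and $|e^*-\bar e|\le\tau/4$ throughout. Since $|c_r|\le\omega_r$, each answer has error at most

$$\omega_rV\big[|x|(1+b)+(1+|x|)\,|e^*-\bar e|\big]\le\tau\omega_rV.$$

Thus $\mathbb Q(\mathcal B)\le4e^{-L}$.

**Step 3: return to $\mathbb P$.** Put $\theta_k=(\hat e_k-\tilde e_k)/\sigma$ at probes, and $\theta_k=0$ otherwise. Each $\theta_k$ is bounded and is determined by the sampling coins and earlier draws. On the space of coins and draws,

$$\Lambda:=\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\sum_k\theta_kZ_k-\tfrac12\sum_k\theta_k^2\Big).$$

Successive Gaussian integration gives $\mathbb E_{\mathbb Q}\exp(4\sum\theta_kZ_k-8\sum\theta_k^2)=1$. Cauchy–Schwarz and convexity then give

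$$(\mathbb E_{\mathbb Q}\Lambda^2)^2\le\mathbb E_{\mathbb Q}\,e^{6\sum_k\theta_k^2}\le\frac1T\sum_k\mathbb E_{\mathbb Q}\,e^{6T\theta_k^2}. \tag{9}$$

Under $\mathbb Q$, condition on all of $Z_1,\dots,Z_T$. This fixes the operations and the replacement probabilities. At each probe, the $n$ sampled indices are then independent with law $\tilde\pi$. Hoeffding's inequality for variables in $[-b,b]$ gives

$$\mathbb Q(|\hat e_k-\tilde e_k|>a)\le2e^{-na^2/(2b^2)}.$$

By (6), this implies $\mathbb Q(e^{6T\theta_k^2}>z)\le2z^{-2}$ for $z\ge1$. Each expectation on the right of (9) is therefore at most 3. Finally,

$$\mathbb P(\mathcal B)\le\big(\mathbb E_{\mathbb Q}\Lambda^2\cdot\mathbb Q(\mathcal B)\big)^{1/2}\le(4\sqrt3\,e^{-L})^{1/2}\le\delta.$$

Outside $\mathcal B$, the compact learner's retained state together with $y$ satisfies the definition of a $\tau$-run at every step. Permission supplies the omitted gate outputs. □

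## C ROUNDING DRIFT STORES INFORMATION

We prove Theorem 4. All implied constants are absolute. Let $n_*$ be the minimum in the theorem, and let $c_0>0$ be a small constant. By increasing $C'$, we may assume that $c_0n_*$ is large. Choose a prime $q\in[c_0n_*/4,\,c_0n_*]$. Then

$$\alpha:=q^2Hu\le c_0^2,\qquad\frac{\tau}{Hu}\le\sqrt{c_0/q}. \tag{10}$$

The indices $a$ and $j$ range over $1,\dots,q-1$. Let $k_a$ be an integer nearest to $N(1+a/q)$. Draw independent uniform signs $\varepsilon_a$. Hidden coordinate $a$ is $k_a$ if $\varepsilon_a=1$, and zero otherwise. All other coordinates are zero. Context $j$ is the test context with constant $M=\mathrm{fl}(N/j)\ge2$. Put $\eta=1/M$ and $\rho_j=(1-\eta)^H=1-O(\alpha)$.

**Step 1: the drift correlates with a sine.** Let $\langle\zeta\rangle\in[-\frac12,\frac12]$ be $\zeta$ minus a nearest integer. Follow a coordinate that starts at $y_0=k_a$. Each step subtracts at most $3q$. Since $N/q=qH/(2\alpha)$, it stays in $(N,2N)$, where the floats are the integers. With $\zeta_h=\mathrm{fl}(\eta y_h)$, and with ties resolved as the machine resolves them,

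$$y_{h+1}=y_h-\zeta_h+\langle\zeta_h\rangle=(1-\eta)y_h+\langle\zeta_h\rangle+O(qu).$$

Moreover $y_h=k_a+O(qH)$, so $\zeta_h=j+ja/q+O(\alpha)$.

Summing the recurrence gives $y_H=\rho_jk_a+Hr_{ja}$ with $|r_{ja}|\le1$. Unless $ja/q$ lies within $O(\alpha)$ of a half-integer, we also have $r_{ja}=\langle ja/q\rangle+O(\alpha)$. Multiplication by $j$ permutes the nonzero residues, so only $O(\alpha q+1)$ values of $a$ are exceptional. Define

$$A_{ja}=\frac{y_H^2-\rho_j^2k_a^2}{2NH}=r_{ja}\Big(\frac{k_a}N+O(\alpha)\Big),\qquad s_{ja}=\sin\frac{2\pi ja}q.$$

Then $|A_{ja}|\le3$. The function $\langle\theta\rangle\sin2\pi\theta$ is nonnegative and Lipschitz, with integral $1/(2\pi)$ over a period. Since $k_a/N\ge1$,

$$\sum_aA_{ja}s_{ja}\ge\frac q{2\pi}-O(\alpha q+1)\ge\frac q8 \tag{11}$$

for small $c_0$ and large $q$.

**Step 2: the events estimate the drift.** Put $X_j=\sum_aA_{ja}\varepsilon_a$. In context $j$,

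$$\frac{V_H-\rho_j^2V_0}{NH}=\sum_aA_{ja}+X_j.$$

We have $V_0\le4N^2q$ and $\tau\ge u$. The first and last objective values of any $\tau$-run therefore determine $V_0$ and $V_H$ within $O(\tau N^2q)$. By (10), they determine $X_j$ within $O(\tau q/(Hu))=O(\sqrt{c_0q})$.

Take a constant number $K$ of independent encodings, and use the median of their estimates. For each $j$, this lowers the failure probability to any chosen constant $\delta_0$. Clip the median to $[-D\sqrt q,D\sqrt q]$, where $D\ge1$, and call the result $\widetilde X_j$.

We have $\mathbb EX_j^2\le9q$ and $\mathbb EX_j^4\le3(9q)^2$. Accounting separately for estimation error, clipping and failure gives

$$\mathbb E(\widetilde X_j-X_j)^2\le O(q)\big(c_0+D^{-2}+D^2\sqrt{\delta_0}\big)\le q/256. \tag{12}$$

The last inequality holds after choosing $D$ large, and then $\delta_0$ and $c_0$ small. In particular, $\mathbb E\widetilde X_j^2\le10q$.

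**Step 3: orthogonality counts the information.** Let $\mathcal Z$ consist of the $K$ encodings and any shared random seeds. Put $v_a=\mathbb E[\varepsilon_a\mid\mathcal Z]$. The sum $\sum_as_{ja}\varepsilon_a$ has second moment at most $q$. By (11), (12) and Cauchy–Schwarz,

$$\mathbb E\Big[\widetilde X_j\sum_as_{ja}v_a\Big]=\mathbb E\Big[\widetilde X_j\sum_as_{ja}\varepsilon_a\Big]\ge\frac q8-\frac q{16}=\frac q{16}.$$

The first equality holds because $\widetilde X_j$ depends on the signs only through $\mathcal Z$. A second application of Cauchy–Schwarz gives $\mathbb E(\sum_as_{ja}v_a)^2\ge q/2560$ for every $j$.

Parseval's identity on $\mathbb Z/q\mathbb Z$ gives $\sum_j(\sum_as_{ja}v_a)^2\le q\|v\|^2$. Hence $\mathbb E\|v\|^2\ge(q-1)/2560$. Independence of the signs and Pinsker's inequality now give

$$KJ\ln2\ge I(\varepsilon;\mathcal Z)\ge\sum_aI(\varepsilon_a;\mathcal Z)\ge\tfrac12\mathbb E\|v\|^2\ge\frac{q-1}{5120}.$$

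Since $q\ge c_0n_*/4$ and $K$ is constant, the theorem follows. □
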